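# The degree of nonlinearity needed to select hierarchical interactions among collinear exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Pollutants that share sources are collinear, yet selection guarantees for nonlinear exposure interactions limit collinearity through eigenvalue or irrepresentable conditions. We determine how much nonlinearity can replace these conditions in strongly hereditary models with interactions of order at most $d$. We assume that the active exposures are well conditioned among themselves, and that none is close to a linear combination of $2d-1$ other exposures. The full correlation matrix may be singular. For sources with full support, such models are identifiable if no nonzero main effect is a polynomial of degree at most $2d$. Identifiability fails at every degree up to $2d$. The threshold for pairwise interactions is therefore five. The proof rests on a stability inequality whose constant does not depend on any dimension.

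For pairwise interactions we give a polynomial-time procedure that is sparsistent at this threshold. It covers Gaussian exposures with nonparametric effects, and mixtures of independent sub-Gaussian sources with bounded densities and polynomial effects. For a fixed model, $\log p=o(n)$ suffices. For $d\ge3$, the guarantee for the procedure requires degree $d^2+2$, while an exhaustive search attains $2d+1$ for polynomial effects with Gaussian errors.

## 1 Introduction

Studies of chemical mixtures ask which exposures affect an outcome and which of them act together. The measured chemicals often come from the same products, or are metabolites of the same compound. An active exposure may then be almost a linear combination of inactive ones, and adding chemicals to the panel makes this more likely.

Boss et al. [1] proposed the hierarchical integrative group LASSO (HiGLASSO) for selecting nonlinear main and interaction effects under strong heredity. Their sparsistency theorem concerns a fixed number of exposures and a design whose eigenvalues are bounded away from zero. They leave highly collinear exposures as a problem for further work.

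For linear effects, no choice of penalty solves this problem. If $X_1+X_2+X_3=X_4+X_5+X_6$, the data cannot tell which triple drives the outcome. Nonlinearity can break such ties, and for additive models cubic terms are known to be enough. Interactions create new ties. The function $(x_1^2+\cdots+x_s^2)^2$ consists of quartic main effects and pairwise interactions, and it keeps this form after any rotation of the exposures.

We prove that ties of this kind end at degree four. Suppose that the active exposures are well conditioned and that none is nearly a combination of three other exposures. Then an exposure whose dose-response curve is not a polynomial of degree at most four belongs to every pairwise model, on linearly independent exposures, that gives the same surface. The interactions may be linear or nonlinear, their graph may be complete, and their coefficients need not be generic. Strong heredity ensures that every active exposure has a main effect to which the result can be applied. We then turn the argument into a selection algorithm under the distributional conditions of Section 3.4.

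Section 2 reviews earlier results. Section 3 gives the identifiability theorem for every interaction order, the selection procedure, and its sparsistency. Section 4 shows that the degree threshold is exact and that the structural conditions cannot be dropped. Section 5 discusses limitations. The algorithm and the main proofs are detailed in Web Appendices A and B.

## 2 Review of existing selection and uniqueness results

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has standardized coordinates and correlation matrix $\Sigma$. A model of order $d$ is
$$
E(Y\mid X)=f(X),\qquad f(x)=f_\emptyset+\sum_{1\le |u|\le d}f_u(x_u). \tag{1}
$$
Each component $f_u$ is continuous and vanishes whenever one of its arguments is zero. This is the convention of a polynomial basis without constant terms.

The *active set* $S$ is the union of the sets $u$ with $f_u\ne0$, and $s\ge1$ is an upper bound on $|S|$. We use heredity in the following form.

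- **Strong heredity:** if $f_u\neq0$, then the main effect $f_j$ is nonzero for every $j\in u$.

Let $\mathcal I$ consist of all nonempty subsets of sets $u$ with $f_u\ne0$. For $d=2$ under strong heredity, $\mathcal I$ lists exactly the nonzero main effects and interactions.

### 2.1 Results for linear interactions

**Hierarchical penalties.** SHIM [2] imposes heredity through a multiplicative parameterization, and hierNet [3] imposes it through constraints. She, Wang and Jiang [4] and Ye and Yang [5] study minimax estimation under heredity.

**Design conditions.** Selection by the LASSO essentially requires an irrepresentable condition [6]. Nonconvex penalties replace it with restricted strong convexity [7]. Under a complexity assumption, dependence on a restricted eigenvalue cannot be removed from polynomial-time sparse linear regression in the worst case, even for prediction [8].

### 2.2 Results for nonlinear interactions

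**VANISH and HiGLASSO.** The selection theory of VANISH [9] uses eigenvalue and irrepresentable conditions on the expanded design. HiGLASSO [1] writes interaction coefficients as $\gamma_{jl}=\eta_{jl}\odot(\beta_j\otimes\beta_l)$ and assumes an invertible expanded Gram matrix. Recent minimax theory for additive models with dependent designs assumes a joint density bounded above and below [10].

**Additive uniqueness.** The case $d=1$ of our identifiability theorem is essentially known. It corresponds to uniqueness of third-order tensor decompositions [11, 12] and of additive index models [13]. Bhaskara, Charikar and Vijayaraghavan [14] give a robust form of Kruskal's theorem.

**Hidden interaction structure.** Brady et al. [15] identify disjoint blocks of latent variables from higher derivatives of a vector-valued map, under a rank condition. Ba et al. [16] search for a rotation that makes an interaction graph sparse, using block diagonalization and nonconvex optimization. Our setting has a scalar outcome, arbitrarily overlapping components, and competing models that may share some exposures.

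For disjoint competing sets that span the same space, the qualitative degree bound is related to Sidman's regularity bound [17]. Our Lemma 3 is a quantitative relative of a result of Tohăneanu on products of linear forms [18]. The algorithm borrows the subspace test of MUSIC [19, 20] and the use of derivative spans to recover network weights [21].

To our knowledge, earlier work gives neither the exact threshold for overlapping interactions, nor its dimension-free stability, nor an algorithm that attains it.

## 3 Selection among collinear exposures

### 3.1 Formulation

Write $X_j=\langle a_j,Z\rangle$, where $Z\in\mathbb R^r$ is a vector of standardized uncorrelated sources and the $a_j$ are unit vectors. Then $\Sigma$ is the Gram matrix of the $a_j$. The sources are not observed, the $a_j$ are unknown, and $r$ may be much smaller than $p$.

Call a set $T$ *$\kappa$-regular* if the Gram matrix of $(a_j)_{j\in T}$ has all its eigenvalues in $[\kappa,1/\kappa]$. For some $\kappa\in(0,1]$ we assume the following.

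- **(C1)** $S$ is $\kappa$-regular.
- **(C2)** For each $j\in S$, the squared distance from $a_j$ to the span of any $2d-1$ or fewer other vectors $a_l$ is at least $\kappa$.

Condition (C1) involves only the exposures that an oracle would use. For pairwise models, (C2) says that regressing an active exposure on any three others gives $R^2\le1-\kappa$. Inactive exposures may duplicate one another, and all of them may lie in the span of the active ones.

These conditions allow severe collinearity. Take $S$ to be the standard basis of $\mathbb R^s$, and add $s^K$ independent uniformly distributed unit vectors. For fixed $K$ and large $s$, with high probability all inner products between distinct vectors are at most $1/(4d)$ in absolute value. Then (C1) and (C2) hold with $\kappa=1/2$. Nevertheless, powers of the added linear forms almost surely span all polynomials of degree at most $K$. Every such response surface is thus reproduced exactly by an additive model in the inactive exposures alone.

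### 3.2 Identifiability

We write $\partial_j$ for the partial derivative in $x_j$. We write $\nabla^k$ for the tensor of $k$th derivatives in $z$, after substituting $x_j=\langle a_j,z\rangle$. Tensor norms are Frobenius norms.

**Theorem 1** (Stability and identifiability). *Let $f$ and $g$ be models of order $d$ in the exposures $S$ and $T$, respectively. Suppose that $S$ satisfies (C1) and (C2).*

*(a) If $T$ is $\kappa$-regular and the components are smooth, then at every $z\in\mathbb R^r$,*
$$
\sum_{j\in S\setminus T}\big(\partial_j^{2d+1}f\big)^2\le C\,\big\|\nabla^{2d+1}(f-g)\big\|^2, \tag{2}
$$
*where $C$ depends only on $d$ and $\kappa$.*

*(b) Suppose that $Z$ has support $\mathbb R^r$, that $\Sigma_{TT}$ is nonsingular, and that $f(X)=g(X)$ almost surely. Then $f_j$ is a polynomial of degree at most $2d$ for every $j\in S\setminus T$.*

*(c) In the setting of (b), suppose that both models are strongly hereditary, satisfy (C1) and (C2), and have no nonzero main effect that is a polynomial of degree at most $2d$. Then $S=T$ and $f_u=g_u$ for every $u$.*

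*Proof:* See Web Appendix B.3.

### 3.3 Derivative subspace selection

Take $d=2$. Contracting the fifth derivative of $f$ in any two directions gives a cubic form in which no monomial contains three distinct active exposures. Suppose that a linear combination of these cubics depends on just two measured exposures. We show that any exposure appearing in it to a power of at least two must be active. This test never inverts $\Sigma$. We call the resulting procedure *derivative subspace selection* (DSS).

For a multi-index $\mu$ with $|\mu|=k$, let $a^\mu$ be the sum of $a_{i_1}\otimes\cdots\otimes a_{i_k}$ over all sequences in which each $j$ occurs $\mu_j$ times. The chain rule gives
$$
\nabla^kf=\sum_{|\mu|=k}(\partial^\mu f)\,a^\mu .
$$
For a symmetric tensor $F$ and a tensor $M$ of no larger order, $F[M]$ denotes their contraction.

The procedure uses the observed vectors $\hat a_j=n^{-1/2}\mathbf x_j\in\mathbb R^n$, where $\mathbf x_j$ is the $j$th column of the design. Put
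$$
k_2=5,\qquad k_d=d^2+2\quad(d\ne2).
$$
Thus $k_d=2d+1$ for $d\le2$. Choose a degree $K\ge k_d$, a radius $B$, and $\delta\in(0,1/2]$. With constants $C_0$ and $c_0$ supplied by Theorem 2, set
$$
\ell=\log(p/\delta),\qquad \zeta=C_0B(\ell/n)^{1/4}.
$$

1. **Pilot fit.** Fit a polynomial of order $d$ and total degree at most $K$, with coefficient $L_1$ norm at most $B$, as in Web Appendix A.1. Let $\hat\theta_\mu$ be its estimated average derivatives. Set $\hat F_k=\sum_{|\mu|=k}\hat\theta_\mu\hat a^\mu$.

2. **Scores.** Let $k_d\le k\le K$. Let $u$ be a set of at most $d$ exposures that is $\kappa/2$-regular for the $\hat a_j$. Let $\nu$ be supported in $u$ with $|\nu|=d+1$. For a set $A$ of exposures, define
$$
Q_k(u,\nu,A)=\min_{M,G,H}\ \|\hat F_k[M]-G-H\|^2+\zeta^2\|M\|^2. \tag{3}
$$
Here $M$ has order $k-d-1$, and $H\in\operatorname{span}\{\hat a_i^{\otimes(d+1)}:i\in A\}$. The tensor $G=\sum_{\nu'}G_{\nu'}\hat a^{\nu'}$ has order $d+1$, involves only exposures in $u$, and satisfies $G_\nu=1$.

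3. **Two passes.** Say that $\nu$ *points to* $j$ if $\nu_j\ge2$ and $\nu_i\le1$ for all $i\ne j$. Let $\Phi(A)$ consist of $A$ and every $j$ for which some score $Q_k(u,\nu,A)$, with $\nu$ pointing to $j$, is at most $c_0$. Set $\hat S=\Phi(\Phi(\emptyset))$.

4. **Interactions.** Repeat step 1 using only $\hat S$, obtaining $\tilde\theta_\mu$. Let $\hat{\mathcal I}$ consist of the nonempty subsets of supports of those $\mu$ with $|\tilde\theta_\mu|>\zeta$.

Each score is a linear least squares problem. For fixed $d$ and $K$, the number of arithmetic operations is polynomial in $n$ and $p$. The pilot only has to predict well, and it may use entirely the wrong exposures.

### 3.4 Sparsistency

We add two distributional conditions.

- **(C3)** The coordinates of $Z$ are independent. Their sub-Gaussian norms and their densities are bounded by $\omega$.
- **(C4)** Either $f$ is a polynomial of total degree at most $K$, or $Z$ is Gaussian and each $f_u(X_u)$ is square integrable.

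Let $f^K$ be the $L_2$ projection of $f(X)$ on the polynomials in $Z$ of degree at most $K$. Under (C4), the projection of each $f_u$ is a polynomial in $x_u$. In the Gaussian case, this follows by rotating $Z$ so that $X_u$ depends on only $|u|$ coordinates and expanding in Hermite polynomials.

Define $\theta_\mu=E\,\partial^\mu f^K(X)$. For $\mu\ne0$, this vanishes unless $\operatorname{supp}\mu\in\mathcal I$. Let $\Delta\le s$ be one plus the largest number of exposures with which any one exposure interacts.

From now on, constants depend only on $d,K,\kappa,\omega$.

**Theorem 2** (Polynomial-time sparsistency). *Assume (C1)–(C4). Let $B$ bound both $(EY^4)^{1/4}$ and the sum of the absolute monomial coefficients of $f^K$, written in $x_S$. There are constants $C_0,c_0,C$ such that, if $n\ge Cs\ell$, the following statements hold together with probability at least $1-\delta$.*

*(a) $\hat S\subseteq S$.*

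*(b) Suppose that for every $j\in S$ there is a $\mu$ with $\mu_j\ge k_d$ and $|\theta_\mu|\ge\tau>0$, and that*
$$
n\ge C\,\Delta^{2d-2}(B/\tau)^4\,\ell. \tag{4}
$$
*Then $\hat S=S$.*

*(c) If, in addition, every maximal member of $\mathcal I$ is the support of some $\mu$ with $|\theta_\mu|\ge\tau$, then $\hat{\mathcal I}=\mathcal I$.*

**Corollary** (Nonparametric effects). *Let $Z$ be Gaussian. Fix $\kappa$, a matrix $\Sigma_{SS}$ satisfying (C1), and a bound on $EY^4$. Fix a strongly hereditary $f$ with square integrable components, none of whose nonzero main effects is a polynomial of degree less than $k_d$. Let the inactive exposures vary with $n$, subject to (C2) and $\log p=o(n)$. For every sufficiently large fixed $K$, and then every sufficiently large fixed $B$, DSS with $\delta=1/n$ satisfies $P(\hat S=S,\ \hat{\mathcal I}=\mathcal I)\to1$.*

*Proof:* See Web Appendix B.4.

The interactions in these statements need not be nonlinear. A term $x_jx_l$ is recovered once its parents have been identified.

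If computation is unrestricted, inequality (2) gives a better dependence on the signal and reaches degree $2d+1$ at every order. Let $\mathrm{RSS}(T)$ be the residual sum of squares after regression on the polynomials in $x_T$ of order $d$ and degree at most $K$. Let $\tilde S$ minimize $\mathrm{RSS}(T)+\rho|T|$ over the sets of size at most $s$ that are $\kappa/2$-regular for the $\hat a_j$.

**Theorem 3** (Exhaustive search). *Assume (C1)–(C3). Let $f$ be a polynomial of degree at most $K$, where $K\ge 2d+1$. Let $Y-f(X)$ be $N(0,\sigma^2)$ and independent of $Z$, with $\sigma>0$. Put $\tau_*^2=\min_{j\in S}E(\partial_j^{2d+1}f)^2$. There are constants $C_1,C$ such that, if $\rho=C_1\sigma^2(s^{d-1}+\ell)$ and*
$$
n\ge C(s^d+s\ell),\qquad n\tau_*^2\ge C\sigma^2(s^{d-1}+\ell), \tag{5}
$$
*then $P(\tilde S=S)\ge1-\delta$.*

*Proof:* See Web Appendix B.5.

For fixed $\delta$ and $s^{d-1}=O(\log p)$, the signal condition in (5) is optimal even for independent Gaussian exposures. To see this, consider the $p$ models $\tau_*\mathrm{He}_{2d+1}(x_j)/(2d+1)!$, where $\mathrm{He}_k$ is the monic Hermite polynomial. Their pairwise Kullback–Leibler divergences equal $n\tau_*^2/\{(2d+1)!\,\sigma^2\}$. Fano's inequality then requires $n\tau_*^2\gtrsim\sigma^2\log p$. In this regime, the collinearity allowed by (C1) and (C2) changes the required signal by only a constant factor.

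## 4 Sharpness of the conditions

**Theorem 4** (Nonidentifiability). *In each case below, there are Gaussian exposures and two models of order $d$ that have different active sets and the same regression function.*

*(a) For any $1\le m\le2d$: both models are strongly hereditary, satisfy (C1) and (C2) with $\kappa=1/2$, and have active main effects of degree exactly $m$.*

*(b) For $d\ge2$: both satisfy (C1) and (C2), and every nonzero main effect is nonpolynomial, but strong heredity fails.*

*(c) Both are strongly hereditary with nonpolynomial main effects, and satisfy (C1) and the version of (C2) with $2d-2$ in place of $2d-1$.*

*(d) For any $m\ge1$: both are additive with main effects of degree $m$ and satisfy (C2), while (C1) is not imposed.*

*Proof:* (a) Let $r\ge4d^2$ be a power of two. Let $S$ index the standard basis of $\mathbb R^r$, and let $T$ index a normalized Hadamard basis. The Gram matrix of any $2d$ of these vectors differs from the identity by at most $d/\sqrt r\le1/2$ in operator norm. Both sets therefore satisfy (C1) and (C2).

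Choose $v$ orthogonal to none of the $a_j$. Take $\|z\|^m$ for even $m$, and $\langle v,z\rangle\|z\|^{m-1}$ for odd $m$. In either basis, each monomial involves at most $\lceil m/2\rceil\le d$ variables. The main effects are $x_j^m$ and $\langle v,a_j\rangle x_j^m$, respectively.

(b) Add an independent exposure $X_0=Z_0$ to the same design, and take $\sin(z_0)(1+\langle v,z\rangle)$. Its only main effect is $\sin x_0$. The partners of exposure $0$ can be either $S$ or $T$.

(c) Let $a_1,\dots,a_{2d}$ be the vertices of a centered regular simplex in $\mathbb R^{2d-1}$. Any $2d-1$ of them are linearly independent, and
$$
\exp(X_1+\cdots+X_d)=\exp(-X_{d+1}-\cdots-X_{2d}).
$$

(d) Take unit vectors $a_t$ proportional to $(1,t,\dots,t^{2d-1})$ for $t=1,2,\dots$. Any $2d$ of them are linearly independent. The functions $\langle a_t,z\rangle^m$ lie in a finite-dimensional space, so finitely many of them satisfy a linear relation with all coefficients nonzero. Keep these exposures and move one term to the other side. ∎

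Part (a) extends to the cubic HiGLASSO parameterization. In either of its two bases, the function
$$
\langle v,z\rangle(1+\|z\|^2)+\|z\|^2
$$
has main effect coefficients $\beta_j=(\langle v,a_j\rangle,1,\langle v,a_j\rangle)$ on $(x_j,x_j^2,x_j^3)$. No entry is zero, so its interactions can be written as $\eta_{jl}\odot(\beta_j\otimes\beta_l)$. Two such models with disjoint active sets thus generate the same data. The eigenvalue assumption of [1] excludes this design.

## 5 Discussion

Under (C1) and (C2), strong heredity together with nonlinearity beyond degree $2d$ identifies an interaction model, and no smaller degree suffices. Heredity is usually justified by interpretation or power. Theorem 4(b) shows that under collinearity it also serves as an identifying assumption. The results bear on the choice of basis as well, since truncating a dose-response curve at a cubic can discard the part that distinguishes an exposure from its proxies.

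Several limitations remain. For $d\ge3$, we do not know whether polynomial-time selection is possible at degrees between $2d+1$ and $d^2+1$. We do not claim that the fourth power in (4) is optimal. For fixed $d$ and $K$, the constants grow polynomially in $1/\kappa$, and tuning requires bounds on $B$, $\kappa$ and $\omega$. High-order derivatives are hard to estimate, and we have not evaluated DSS numerically or at the sample sizes of existing cohorts. Finally, the collinearity studied here is linear on the scale of analysis. An exact nonlinear constraint, such as a summed concentration after a logarithmic transformation, is not covered.

## Web Appendix A: The pilot algorithm

### A.1. Algorithm

Let $\mathcal M$ index the monomials $x^\alpha$ of degree at most $K$ that involve at most $d$ exposures, including the constant monomial. Then $|\mathcal M|\le Cp^d$. Write
$$
g_w=\sum_{\alpha\in\mathcal M} w_\alpha x^\alpha,\qquad \Gamma_{\alpha\alpha'}=EX^{\alpha+\alpha'},\qquad b_\alpha=E(YX^\alpha),\qquad \xi=\sqrt{\ell/n}.
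$$

1. Estimate each entry of $\Gamma$ and $b$ by the median of its means over $\lceil8\log(6|\mathcal M|^2/\delta)\rceil$ blocks of equal size, discarding any remainder.

2. Starting from $w^{(0)}=0$, run $N=\lceil1/\xi\rceil$ Frank–Wolfe steps [22]:
$$
w^{(t+1)}=(1-\gamma_t)w^{(t)}+\gamma_tv^{(t)},\qquad \gamma_t=\frac2{t+2}.
$$
Here $v^{(t)}$ is a vertex of $\{\|v\|_1\le B\}$ that minimizes $\langle\hat\Gamma w^{(t)}-\hat b,v\rangle$.

3. With $w=w^{(N)}$, set
$$
\hat\theta_\mu=\sum_{\alpha\ge\mu}w_\alpha\frac{\alpha!}{(\alpha-\mu)!}\,\hat\Gamma_{\alpha-\mu,\,0}.
$$

The fit uses a set $J$ of at most $dN$ exposures.

### A.2. Polynomial inequalities

The following facts are standard. The second is a form of hypercontractivity [23].

**Lemma 1.** *Under (C3), every polynomial $g(Z)$ of degree at most $K$ satisfies $E\|\nabla^kg\|^2\le C\,Eg^2$ for $k\le K$, and $Eg^4\le C(Eg^2)^2$.*

*Proof:* On univariate polynomials of degree at most $K$, the $L_2$ and $L_4$ norms under the law of $Z_i$ are uniformly equivalent to the coefficient norm. The upper bounds follow from the moment bounds. For the lower bound, note that $P(|Z_i|\le2)\ge3/4$ and that the density is bounded. By compactness, the subset of $[-2,2]$ on which a polynomial of unit coefficient norm has modulus below $t$ has length tending to zero uniformly as $t\to0$.

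Consequently $E(\partial g/\partial z_i)^2\le C\,E\operatorname{Var}(g\mid Z_{-i})$. Expand $g$ in products of univariate orthonormal polynomials. Each product involves at most $K$ coordinates, so these expected conditional variances sum to at most $K\,Eg^2$. This proves the first bound for $k=1$, and iteration gives the other values of $k$.

For the second bound, we show by induction on $r$ that $\|g\|_4^2\le D^k\|g\|_2^2$ whenever $\deg g\le k\le K$. Write $g=g_0+h$ with $h=\sum_{m=1}^kP_m(Z_r)g_m$. Here the $P_m$ are the centered orthonormal polynomials, no $g_m$ involves $Z_r$, and $\deg g_m\le k-m$. Since $Eg_0^3h=0$,
$$
Eg^4\le Eg_0^4+8Eg_0^2h^2+3Eh^4\le(\|g_0\|_4^2+4\|h\|_4^2)^2.
$$
Also $\|h\|_4^2\le C\sum_{m\ge1}\|g_m\|_4^2$. The induction closes with $D=4C$. ∎

### A.3. Accuracy of the pilot

We use two standard concentration results.

- The median of $\lceil8t\rceil$ block means of a variable with variance $v$ has error at most $C\sqrt{vt/n}$ with probability at least $1-e^{-t}$, provided $t\ge1$ and $n\ge Ct$ [24].
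- The sample second-moment matrix of an isotropic sub-Gaussian vector in $\mathbb R^m$ has all its eigenvalues in $[1/2,2]$ with probability at least $1-e^{-t}$, provided $n\ge C(m+t)$ [25].

Apply the second result to the projection of $Z$ on the span of $(a_j)_{j\in U}$, and take a union bound. If $n\ge Cm\ell$, then with probability at least $1-\delta/3$,
$$
\tfrac12\Sigma_{UU}\preceq\hat\Sigma_{UU}\preceq2\Sigma_{UU}\qquad\text{for all }|U|\le m, \tag{6}
$$
where $\hat\Sigma$ is the Gram matrix of the $\hat a_j$.

**Lemma 2.** *Assume (C1)–(C4), let $B$ be as in Theorem 2, and let $n\ge Cs\ell$. For sufficiently large $C_0$, the following hold with probability at least $1-\delta$.*

*(i) The vectors $\hat a_j$ satisfy (C1) and (C2) with $\kappa/2$.*

*(ii) The tensors $F_k=\sum_{|\mu|=k}\theta_\mu\hat a^\mu$ satisfy $\|\hat F_k-F_k\|\le\zeta$ for all $k\le K$.*

*(iii) The pilot restricted to $S$ satisfies $|\tilde\theta_\mu-\theta_\mu|\le\zeta$ for all $\mu$.*

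*Proof:* Take $m=dN+s+2d$ in (6). This is allowed because $N\ell\le2\sqrt{n\ell}$ and $n\ge Cs\ell$. Part (i) follows.

With probability at least $1-\delta/3$, all entries of $\hat\Gamma-\Gamma$ are at most $C\xi$ in absolute value, and all entries of $\hat b-b$ are at most $CB\xi$. The rest of the proof is deterministic on these two events.

Let $R(w)=E(g_w-f^K)^2$. Its gradient is $2(\Gamma w-b)$, and its minimum over the $L_1$ ball is zero. On this ball the estimated gradient has entrywise error at most $CB\xi$. Convexity of $R$ and boundedness of the entries of $\Gamma$ give
$$
R(w^{(t+1)})\le(1-\gamma_t)R(w^{(t)})+CB^2(\gamma_t\xi+\gamma_t^2).
$$
By induction, $R(w^{(t)})\le CB^2\{\xi+4/(t+2)\}$ for $t\ge1$. Thus $R(w)\le CB^2\xi$ at the last step.

The chain rule, Jensen's inequality and Lemma 1 now give
$$
\Big\|\sum_{|\mu|=k}(\hat\theta_\mu-\theta_\mu)a^\mu\Big\|\le\|E\nabla^k(g_w-f^K)\|+CB\xi\le CB\sqrt\xi. \tag{7}
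$$
By (6), the linear map $a_j\mapsto\hat a_j$ has norm at most $\sqrt2$ on the span of $(a_j)_{j\in J\cup S}$. This proves (ii).

Inequality (7) also holds for the pilot restricted to $S$. In that case (C1) bounds each coefficient by a constant times the tensor norm, which proves (iii). ∎

## Web Appendix B: Proof details

### B.1. Notation

Lemmas 3 and 4 concern vectors in any Euclidean space, and do not require unit lengths. They therefore apply to both the $a_j$ and the $\hat a_j$. Their constants depend only on $d$ and $\kappa$. We write $\mathbf 1_j$ for the $j$th unit multi-index.

A $\kappa$-regular set $T$ has dual vectors $e_j^T$ in its span, defined by $\langle e_j^T,a_l\rangle=1\{j=l\}$ for $j,l\in T$. Their Gram matrix also has its eigenvalues in $[\kappa,1/\kappa]$. Let $e^\lambda$ be one tensor product of dual vectors in which $j$ occurs $\lambda_j$ times.

Let $F=\sum_\mu F_\mu a^\mu$ have order $k$, with all $\mu$ supported in $T$. Let $D$ be any symmetric tensor of order at least $m$. Then
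$$
F[e^\lambda]=\sum_\nu F_{\lambda+\nu}a^\nu,\qquad
\|F\|^2\le k!\,\kappa^{-k}\sum_\mu F_\mu^2,\qquad
\sum_{|\lambda|=m}\|D[e^\lambda]\|^2\le\kappa^{-m}\|D\|^2. \tag{8}
$$

Let $W_k(T)$ be the span of the $a^\mu$ with $|\mu|=k$ whose support is a subset of $T$ of size at most $d$. Contraction with any tensor of order $m$ maps $W_k(T)$ into $W_{k-m}(T)$.

Extend the list of dual vectors of $T$ by an orthonormal basis of the orthogonal complement of their span, listing each new vector $d+1$ times. Denote the extended list by $(e_l)_{l\in\bar T}$, where the new labels are distinct from all exposure labels. For tensors of order $d+1$, define a seminorm by
$$
N_T(G)^2=\sum_{l_0,\dots,l_d\in\bar T\ \text{distinct}}G(e_{l_0},\dots,e_{l_d})^2.
$$
The extended list has bounded operator norm. Also, for $i\in T$, the vector $a_i$ is orthogonal to every $e_l$ with $l\ne i$. Hence
$$
N_T(G)\le C\|G\|,\qquad N_T(a^\nu)=0\ \text{ if }\nu_i\ge2\text{ for some }i\in T. \tag{9}
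$$
The second statement does not require $\nu$ to be supported in $T$. In particular, $N_T$ vanishes on $W_{d+1}(T)$.

### B.2. Tensors involving at most $d$ exposures

**Lemma 3.** *Let $S$ satisfy (C2). Let $T$ and $u$ be $\kappa$-regular, with $|u|\le d$, and suppose that at least one of them is contained in $S$. Let $G=\sum_{\nu}G_\nu a^\nu$ have order $d+1$, with all $\nu$ supported in $u$. If $\nu_i\le1$ for every $i\in T$, then $|G_\nu|\le C\,N_T(G)$.*

*Proof:* Let $L\subseteq T$ have at most $d$ elements. We first show that the Gram matrix of $u\cup L$ has smallest eigenvalue at least $c(d,\kappa)>0$. One of $u$ and $L$ lies in $S$. Start with the other, whose Gram determinant is at least $\kappa^d$, and add the remaining vectors one at a time. By (C2), each addition multiplies the determinant by at least $\kappa$. The final determinant is at least $\kappa^{2d}$ and the trace is at most $2d/\kappa$, which gives the bound.

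Write $\nu$ as a list $i_0,\dots,i_d$. No member of $T$ is repeated in this list. For $0\le m\le d+1$, put
$$
V_m=\sum G(e_{l_0},\dots,e_{l_{m-1}},e^u_{i_m},\dots,e^u_{i_d})^2,
$$
where the sum is over distinct $l_0,\dots,l_{m-1}\in\bar T\setminus\{i_m,\dots,i_d\}$. Then $V_0=G_\nu^2$ and $V_{d+1}=N_T(G)^2$. It suffices to prove $V_m\le CV_{m+1}$ for $m\le d$.

Fix a term of $V_m$, and let
$$
L=\bar T\cap\{l_0,\dots,l_{m-1},i_{m+1},\dots,i_d\}.
$$
Then $|L|\le d$ and $i_m\notin L$. Let $\phi$ be the dual vector of $a_{i_m}$ in the set $u\cup(L\cap T)$. By the first paragraph, $\|\phi\|\le C$. The vectors $\phi$ and $e^u_{i_m}$ have the same inner products with $(a_i)_{i\in u}$, so substituting $\phi$ for $e^u_{i_m}$ leaves the term unchanged.

We can write $\phi=\sum_{l\in\bar T\setminus L}c_le_l$ with $\sum_l c_l^2\le\|\phi\|^2/\kappa$. Indeed, for $l\in T$ the coefficient is $\langle\phi,a_l\rangle$, which vanishes on $L\cap T$. Each basis vector of the complement has at least one of its $d+1$ copies outside $L$, and we use that copy.

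By the Cauchy–Schwarz inequality, the fixed term is at most
$$
C\sum_{l\in\bar T\setminus L}G(e_{l_0},\dots,e_{l_{m-1}},e_l,e^u_{i_{m+1}},\dots,e^u_{i_d})^2.
$$
The summands are terms of $V_{m+1}$, and different terms of $V_m$ lead to different ones. Summing completes the proof. ∎

### B.3. Stability proof

An exposure shared by two models can hide a change of basis, as $x_0$ does in $x_0^3\|z\|^2$. The next lemma shows that, in degree $2d+1$, this requires a shared exposure with exponent at least three. Call a multi-index $\mu$ *unshielded* if it is supported in $S$, has $|\mu|=2d+1$, and satisfies $\mu_i\le2$ for all $i\in T$.

**Lemma 4.** *Let $S$ satisfy (C1) and (C2), and let $T$ be $\kappa$-regular. If $F\in W_{2d+1}(S)$ and $F'\in W_{2d+1}(T)$, then*
$$
\sum_{\mu\ \mathrm{unshielded}}F_\mu^2\le C\|F-F'\|^2.
$$

*Proof:* Let $m_t$ be the sum of $F_\mu^2$ over unshielded $\mu$ with support size $t$. Then $m_t=0$ for $t>d$. For $t\le d$ we prove
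$$
m_t\le C\|F-F'\|^2+C\sum_{t'>t}m_{t'}. \tag{10}
$$
Downward induction on $t$ then gives the lemma.

Let $\Lambda_t$ consist of the multi-indices $\lambda$ supported in $S$ that have $|\lambda|=d$, support size $t$, and $\lambda_i\le1$ on $T$. Fix $\lambda\in\Lambda_t$ with support $u$. Using the dual vectors of $S$, split
$$
F[e^\lambda]=\sum_{|\nu|=d+1}F_{\lambda+\nu}a^\nu=G^\lambda+H^\lambda+R^\lambda
$$
as follows:

- $G^\lambda$ contains the terms with $\nu$ supported in $u$.
- $H^\lambda$ contains the other terms having $\nu_i\ge2$ for some $i\in T$.
- $R^\lambda$ contains the rest.

For every term of $R^\lambda$, the index $\lambda+\nu$ is unshielded and has support size greater than $t$. By (9), $N_T$ vanishes on $H^\lambda$ and on $F'[e^\lambda]$. Therefore
$$
N_T(G^\lambda)\le C\|(F-F')[e^\lambda]\|+C\|R^\lambda\|. \tag{11}
$$

Now let $\mu$ be unshielded, with support $u$ of size $t$. Choose $\lambda$ supported on $u$, with $\lambda_i=1$ on $u\cap T$ and $1\le\lambda_i\le\mu_i$ on $u\setminus T$. The possible values of $|\lambda|$ are all the integers from $t\le d$ up to
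$$
|u\cap T|+\sum_{i\in u\setminus T}\mu_i\ \ge\ |\mu|/2\ >\ d.
$$
We can thus take $\lambda\in\Lambda_t$. The remainder $\nu=\mu-\lambda$ is supported in $u$ and has $\nu_i\le1$ on $T$. Lemma 3 gives $|F_\mu|\le CN_T(G^\lambda)$.

Each $\lambda$ is used by a bounded number of indices $\mu$, so $m_t\le C\sum_{\lambda\in\Lambda_t}N_T(G^\lambda)^2$. Square (11), sum over $\lambda$, and apply (8). A multi-index of size $2d+1$ has at most $2^{2d+1}$ decompositions $\lambda+\nu$, so $\sum_\lambda\|R^\lambda\|^2\le C\sum_{t'>t}m_{t'}$. This proves (10). ∎

*Proof of Theorem 1:* For (a), apply Lemma 4 to $F=\nabla^{2d+1}f$ and $F'=\nabla^{2d+1}g$. For each $j\in S\setminus T$, the index $(2d+1)\mathbf 1_j$ is unshielded, and its coefficient is $\partial_j^{2d+1}f$.

For (b), decrease $\kappa$ until $T$ is $\kappa$-regular. By continuity, $f$ and $g$ agree as functions of $z$. Convolve them in $z$ with a smooth compactly supported kernel. Each component remains a function of the same exposures. By (a), the smoothed function is a polynomial of degree at most $2d$ on every line parallel to $e^S_j$, for $j\in S\setminus T$. This property passes to the pointwise limit as the kernel shrinks. At $z=te^S_j$ the limit equals $f_\emptyset+f_j(t)$, which proves (b).

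For (c), strong heredity and (b) give $S\subseteq T$, and symmetry gives $T\subseteq S$. The vector $X_S$ has full support, so $f=g$ on $\mathbb R^S$. Setting coordinates to zero then determines the components successively. ∎

### B.4. Sparsistency proof

Work on the event of Lemma 2. All dual vectors and seminorms in this subsection refer to the $\hat a_j$.

*No false selections.* Let $A\subseteq S$, and let $\nu$ point to some $j\notin S$. Then $\nu_i\le1$ on $S$. The seminorm $N_S$ vanishes on $F_k[M]$ and on $H$. For every feasible point of (3), Lemma 3 with $T=S$ gives
$$
1\le CN_S(G)=CN_S(G+H-F_k[M])\le C\big(\|\hat F_k[M]-G-H\|+\zeta\|M\|\big).
$$
Thus $Q_k(u,\nu,A)\ge c$ for a constant $c>0$. With $c_0=c/2$, we obtain $\Phi(A)\subseteq S$. Applying this twice proves Theorem 2(a).

*A bound for unselected exposures.* Suppose that $j\in S\setminus\Phi(A)$. Let $\mu$ have support $u\subseteq S$, with $|u|\le d$ and $k_d\le k=|\mu|\le K$. Suppose that $\mu=\lambda+\nu$, where $|\nu|=d+1$ and $\nu$ points to $j$. Then
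$$
\theta_\mu^2\le C\Big(\zeta^2+\sum_{\nu'}\theta_{\lambda+\nu'}^2\Big). \tag{12}
$$
The sum is over $|\nu'|=d+1$ with support not contained in $u$, omitting the indices $(d+1)\mathbf 1_l$ for $l\in A$.

To prove (12), assume $\theta_\mu\ne0$ and take $M=e^\lambda/\theta_\mu$ in (3). Let $G$ be the part of $F_k[M]$ supported in $u$, so that $G_\nu=1$. Let $H$ consist of the omitted terms. By (8) and Lemma 2(ii), the objective is at most $C(\zeta^2+\sum_{\nu'}\theta_{\lambda+\nu'}^2)/\theta_\mu^2$. It exceeds $c_0$ because $j\notin\Phi(A)$. This gives (12).

*The first pass.* Put $A_1=\Phi(\emptyset)$, and define
$$
q_1=d^2+2,\qquad q_t=(d-t+1)d+1\quad(2\le t\le d+1).
$$
Thus $q_{d+1}=1$, $q_1=q_2+d+1$, and $q_t=q_{t+1}+d$ for $2\le t\le d$.

We claim that if $j\in S\setminus A_1$, then
$$
\theta_\mu^2\le C\Delta^{d-t}\zeta^2 \tag{13}
$$
for every $\mu$ supported in $S$ with $k_d\le|\mu|\le K$, support size $t\le d$, and $\mu_j\ge q_t$.

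The proof is by downward induction on $t$. If $\mu_j\ge q_{t+1}+d+1$, choose $\nu=(d+1)\mathbf 1_j$. Otherwise $2\le t\le d$ and $\mu_j=q_t$. In that case
$$
q_t+t-1\le d^2-d+2<k_d\le|\mu|,
$$
so some $l\ne j$ has $\mu_l\ge2$. Choose $\nu=d\mathbf 1_j+\mathbf 1_l$.

In both cases $\nu$ points to $j$. Moreover, $\lambda=\mu-\nu$ has the same support as $\mu$ and satisfies $\lambda_j\ge q_{t+1}$.

Apply (12) with $A=\emptyset$. Each nonzero term in the sum has support size $t'$ with $t<t'\le d$, and its $j$th exponent is at least $q_{t+1}\ge q_{t'}$. The induction hypothesis therefore applies to it. There are at most $C\Delta^{t'-t}$ nonzero terms of support size $t'$, because every added exposure must interact with $j$. When $t=d$ there are no such terms, which starts the induction. This proves (13).

Condition (4) makes $\tau^2$ larger than any prescribed constant multiple of $\Delta^{d-1}\zeta^2$. If $d\ne2$, then $k_d=q_1\ge q_t$ for all $t$. Hence (13) contradicts the signal assumption for any $j\in S\setminus A_1$, and $A_1=S$.

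*The second pass for $d=2$.* Suppose that $j\in S\setminus\hat S$, and let $\mu_j\ge5$ with $|\mu|\le K$. If $\mu$ has support size two, then (13) applies because $q_2=3$.

It remains to treat $\mu=k\mathbf 1_j$ with $k\ge5$. Apply (12) with $A=A_1$ and $\nu=3\mathbf 1_j$. The nonzero terms in the sum have indices
$$
(k-1)\mathbf 1_j+\mathbf 1_l,\qquad (k-2)\mathbf 1_j+2\mathbf 1_l,\qquad (k-3)\mathbf 1_j+3\mathbf 1_l,
$$
where $l$ interacts with $j$. The third type occurs only for $l\notin A_1$.

The first two types have $j$th exponent at least three, so (13) bounds each of their squared coefficients by $C\zeta^2$. For the third type, apply (13) to the exposure $l$. Therefore $\theta_\mu^2\le C\Delta\zeta^2<\tau^2$. This contradicts the signal assumption and proves Theorem 2(b).

*Interactions.* When $\hat S=S$, Lemma 2(iii) applies to step 4. No zero $\theta_\mu$ is selected. Every $\theta_\mu$ with $|\theta_\mu|\ge\tau>2\zeta$ is selected. This proves Theorem 2(c). ∎

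*Proof of the Corollary:* For Gaussian $Z$, the number $\theta_\mu$ does not depend on $K\ge|\mu|$. This is because a $k$th derivative of a Hermite component of degree greater than $k$ has mean zero.

Fix a multi-index $\alpha$, and suppose that $\theta_\mu=0$ for all $\mu\ge\alpha$. For every $K$, the polynomial $\partial^\alpha f^K$ and all its derivatives then have mean zero, so this polynomial vanishes. Since $f^K\to f$ locally in $L_2(\mathbb R^S)$, we get $\partial^\alpha f=0$ in the sense of distributions.

For $\alpha=k_d\mathbf 1_j$, smoothing and continuity would make $f_j$ a polynomial of degree less than $k_d$. For $\alpha=\sum_{j\in u}\mathbf 1_j$, they would make the mixed difference of $f$ at the origin in the coordinates $u$ vanish. That difference is $f_u$.

Neither conclusion is possible for $j\in S$ or for a maximal $u\in\mathcal I$. The signal conditions of Theorem 2(b) and (c) therefore hold for a fixed $\tau>0$ and all large $K$. Since $\ell=o(n)$, the sample size conditions hold for large $n$. ∎

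### B.5. Exhaustive search proof

We use the following result of Oliveira [26]. Suppose that $Eh^4\le L(Eh^2)^2$ for every $h$ in a function space of dimension $D$. If $n\ge C(L)(D+t)$, then with probability at least $1-e^{-t}$, the empirical mean of $h^2$ is at least $Eh^2/2$ for all $h$ in that space.

Let $\mathcal V_T$ be the space of polynomials in $x_T$ of order $d$ and degree at most $K$. Let $\Pi_T$ be the projection in $\mathbb R^n$ onto their evaluations. The spaces $\mathcal V_{S\cup T}$ with $|T|\le s$ have dimension at most $Cs^d$. By Lemma 1, (5) and a union bound, Oliveira's inequality holds on all of them with probability at least $1-\delta/3$.

Also impose (6) with $m=s$. Then $S$ is a candidate, and every candidate $T$ is $\kappa/4$-regular in the population. Integrating (2) and using Lemma 1 gives
$$
E(f-g)^2\ge c\,\tau_*^2|S\setminus T|\qquad\text{for all }g\in\mathcal V_T.
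$$
Writing $\mathbf y=\mathbf f+\boldsymbol\varepsilon$, we conclude that
$$
\|(I-\Pi_T)\mathbf f\|^2\ge c\,n\tau_*^2|S\setminus T|. \tag{14}
$$

For a candidate $T\ne S$, put $U=S\cup T$, $m_-=|S\setminus T|$, $m_+=|T\setminus S|$, and $m=m_-+m_+$. Then
$$
\begin{aligned}
\mathrm{RSS}(T)-\mathrm{RSS}(S)
&=\|(\Pi_U-\Pi_T)\mathbf y\|^2-\|(\Pi_U-\Pi_S)\boldsymbol\varepsilon\|^2\\
&\ge\tfrac12\|(I-\Pi_T)\mathbf f\|^2-\|(\Pi_U-\Pi_T)\boldsymbol\varepsilon\|^2-\|(\Pi_U-\Pi_S)\boldsymbol\varepsilon\|^2.
\end{aligned}
$$

Both projections applied to $\boldsymbol\varepsilon$ have rank at most $Cms^{d-1}$. At most $p^m$ candidates have a given value of $m$. Condition on the design and use $P(\chi_q^2>2q+3t)\le e^{-t}$ with $t=4m\ell$. For sufficiently large $C_1$, with probability at least $1-\delta/3$, each noise term is at most $\rho m/8$ for all candidates at once.

By (14), the criterion at $T$ then exceeds the criterion at $S$ by at least
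$$
c\,n\tau_*^2m_--\frac{\rho}{4}(m_-+m_+)+\rho(m_+-m_-).
$$
This is positive when $c\,n\tau_*^2\ge2\rho$, which (5) ensures. Hence $\tilde S=S$ with probability at least $1-\delta$, proving Theorem 3. ∎
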